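# Sharp Adaptation in Minimax Hypothesis Testing for Ellipsoids on the Whole Gaussian Region

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification:* Primary 62G10; Secondary 62G20.

*Key words and phrases:* adaptive hypothesis testing, minimax testing, sharp asymptotics, price of adaptation.

## Abstract

A Gaussian sequence $x=v+\xi$ is observed, and $H_0:v=0$ is tested against a union, over $\tau=(p,q,r,s,R)\in\Gamma$, of $l_q$-ellipsoids with $l_p$-ellipsoids removed. Ingster proved that the minimax second kind error is $(1-\alpha)\Phi(\sqrt{2\log\log\varepsilon^{-1}}-u_\varepsilon(\Gamma))+o(1)$, where $u_\varepsilon(\Gamma)$ is the smallest non-adaptive efficiency. He excluded the boundary types of the Gaussian region and four hypersurfaces, and he required $u_\varepsilon(\Gamma)$ to be nearly attained on open sets.

We assume only that $(p,q,r,s)$ stays in a compact subset of the Gaussian region and $R$ in a compact subset of $(0,\infty)$. The set $\Gamma$ and the removed radii are otherwise arbitrary. We show that the error is $(1-\alpha)\Phi(H_\varepsilon)$, up to an explicit remainder that vanishes when $\max(u_\varepsilon(\Gamma),H_\varepsilon)\to\infty$. The quantity $H_\varepsilon$ is obtained by counting dyadic intervals on the logarithmic frequency axis. Consistent testing at every level is possible if and only if $H_\varepsilon\to-\infty$.

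New behaviour appears in the excluded cases. On compact subsets of either of two boundary surfaces, adaptation costs nothing in the rate. If $q$ and $s$ are known, the alternatives are equally difficult, and $(p,r)$ runs over a connected compact set with points on and off these surfaces, then the sharp price is $\sqrt{2\log\log\log\varepsilon^{-1}}$.

## 1 Introduction

### 1.1 Minimax setting

The observations are $x_i=v_i+\xi_i$, $i\ge1$, with independent standard Gaussian $\xi_i$ and unknown $v\in l_2$. Their law is $P_v$. For a set $V\subset l_2$ and $\alpha\in(0,1)$, the minimax second kind error in testing $v=0$ is
$$\beta(\alpha,V)=\inf_{\psi:\,E_0\psi\le\alpha}\ \sup_{v\in V}E_v(1-\psi),$$
where randomized tests are allowed. We write $\Phi$ for the standard Gaussian distribution function, $\varepsilon$ for the noise level, and
$$L=\log\varepsilon^{-1}.$$

### 1.2 Ellipsoids and the Gaussian region

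Let $\kappa=(p,q,r,s)$ with $0<p<\infty$, $0<q\le\infty$ and $r,s\in\mathbb R$. Topological terms refer to the coordinates $(p,1/q,r,s)$. For $\tau=(\kappa,R)$ and $Q=R/\varepsilon$ put
$$V_\varepsilon(\tau,\rho)=\{v\in l_2:\ \|(i^sv_i)\|_q<Q,\ \ \|(i^rv_i)\|_p\ge\rho/\varepsilon\}.$$

Ingster and Suslina [7] reduced the problem with known $\tau$ to an extreme problem, which we write as follows. Let $\mu$ be a measure on pairs $(i,t)\in\mathbb N\times(0,\infty)$ whose sections $\mu_i$ have mass at most one. It describes a product prior: $|v_i|$ has law $\mu_i$, with the missing mass at zero, and the signs are fair and independent. Put
$$(\mu,\mu')=\sum_i\iint(\cosh tt'-1)\,\mu_i(dt)\mu_i'(dt'),\qquad \mathcal A(\mu)=\int i^{rp}t^p\,d\mu .$$
Thus
$$\|\mu\|^2=\sum_i\|\mu_i\|^2,\qquad \|\mu_i\|^2=\sum_{k\ge1}\frac1{(2k)!}\Big(\int t^{2k}d\mu_i\Big)^2.\tag{1.1}$$
Call $\mu$ *admissible* if $\|i^st\|_{L_q(\mu)}\le Q$. Admissible measures form a convex set. The efficiency is
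$$u_\varepsilon(\tau,\rho)=\Upsilon\big((\rho/\varepsilon)^p\big),\qquad \Upsilon(A)=\inf\{\|\mu\|:\ \mu\text{ admissible},\ \mathcal A(\mu)\ge A\}.\tag{1.2}$$
This is the quantity of [6, sec. 4.2], since symmetrizing a prior does not increase its norm. We identify a vector $v$ with the measure having unit masses at the points $(i,|v_i|)$, $v_i\ne0$.

For $0\le b\le p\wedge q$ define
$$a(b)=\min\{(p-b)/2,\ 1-b/q\},\qquad \nu(b)=1-a(b)/2-b/q,$$
$$g(b)=rp+\nu(b)-sb=\max\{g_1-\sigma_1b,\ g_2-\sigma_2b\},$$
where
$$g_1=rp+1-\tfrac p4,\qquad \sigma_1=s+\tfrac1q-\tfrac14,\qquad g_2=rp+\tfrac12,\qquad\sigma_2=s+\tfrac1{2q}.$$
The *Gaussian region* is
$$\Xi_G=\{\kappa:\ g(0)\ge0,\ \ \min g<0\}.\tag{1.3}$$
The first inequality says that $r\ge r_p=\min\{1/4-1/p,\,-1/(2p)\}$. Evaluating $g$ at its end points and at its kink gives the case-by-case description of $\Xi_G$ in [6]. (There the formula for $r_p$ with $p\le2$, and the triviality condition on $I$ for $q<p<2$, have misprinted signs.) We use only (1.3). Put
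$$I=8(g_2\sigma_1-g_1\sigma_2)=2s(p-2)-2pr(1-2/q)+p/q-1 .$$
Up to a positive factor, this is the function $I$ of [6].

For known $\kappa\in\Xi_G$ the minimax error is $\Phi(\Phi^{-1}(1-\alpha)-u_\varepsilon)+o(1)$; see [7], where $u_\varepsilon$ is also evaluated. The two *main types* are $r>r_p$, $I<0$ and $r>r_p$, $I>0$. Their least favourable signals are dense and sparse respectively. The *boundary types* lie on $\{I=0\}$ and $\{r=r_p\}$.

### 1.3 Adaptive setting

Suppose now that $\tau$ is only known to belong to $\Gamma$. Given radii $\rho_\varepsilon(\tau)>0$, put
$$V_\varepsilon(\Gamma)=\bigcup_{\tau\in\Gamma}V_\varepsilon(\tau,\rho_\varepsilon(\tau)),\qquad u_\varepsilon(\tau)=u_\varepsilon(\tau,\rho_\varepsilon(\tau)),\qquad u_\varepsilon(\Gamma)=\inf_{\tau\in\Gamma}u_\varepsilon(\tau).$$
We assume that $V_\varepsilon(\Gamma)$ is nonempty.

Spokoiny [14] discovered that unknown smoothness costs a power of $\log\log\varepsilon^{-1}$. Ingster [6, Theorem 1] found the sharp form of this loss:
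$$\beta(\alpha,V_\varepsilon(\Gamma))=(1-\alpha)\Phi\big(\sqrt{2\log L}-u_\varepsilon(\Gamma)\big)+o(1).\tag{1.4}$$
His theorem concerns compact subsets of the main types that avoid $\{I=0\}$, $\{p=q\}$, $\{p=2\}$ and $\{sq(4-p)=rp(4-q)\}$. Its lower bound also requires the infimum $u_\varepsilon(\Gamma)$ to be essential, for instance nearly attained on open sets of $\kappa$.

The subject is developed further in [8, Ch. 7]. Ji and Nussbaum [10] review the results of that chapter for $p=q=2$. They show that in this case, with $r=0$ and known $s$, adaptation to $R$ alone costs only an arbitrarily slowly growing factor. At the level of rates, aggregation over collections of dimension parameters for general $l_2$-ellipsoids is studied by Schluttenhofer and Johannes [13]. We know of no earlier sharp adaptive result for parameter sets that reach the surfaces $\{r=r_p\}$ or $\{I=0,\ q\ne2\}$.

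The difficulty there is structural. For the main types, the least favourable prior is concentrated near one value of $\log i$. As $\kappa$ approaches these surfaces, it spreads over a range of $\log i$ whose length grows to order $L$. Priors can then be nearly orthogonal because their ranges have different lengths, as well as different positions. Both effects enter the answer.

## 2 Main results

Fix a compact set $K\subset\Xi_G$ and numbers $0<R_0\le R_1<\infty$. Let $b^*$ be the first zero of $g$, and put
$$f_j(b)=j\,g(b)+(b-b^*)L,\qquad J=\{j\ge0:\ f_j(b)\ge-1\ \text{ for all }0\le b\le p\wedge q\}.\tag{2.1}$$
This is a compact interval of length $W>0$, which we call the *critical interval*. It locates the values of $\log i$ at which a signal is best hidden.

Let $D=D_\varepsilon(\kappa)$ be the dyadic interval $[m2^n,(m+1)2^n)$, $m,n\in\mathbb Z$, that contains the midpoint of $J$ and satisfies $2^n\le W<2^{n+1}$. Define
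$$N_\varepsilon(u)=\#\{D_\varepsilon(\kappa):\ \tau=(\kappa,R)\in\Gamma,\ u_\varepsilon(\tau)\le u\},$$
$$H_\varepsilon=\sup_{u:\,N_\varepsilon(u)\ge1}\Big(\sqrt{2\log N_\varepsilon(u)}-u\Big),\qquad U_\varepsilon=\min\Big\{\max\big(u_\varepsilon(\Gamma),H_\varepsilon\big),\ \sqrt{\log L}\Big\}.$$

**Theorem 1.** *Let $\Gamma\subset K\times[R_0,R_1]$ and the radii $\rho_\varepsilon(\tau)$ be arbitrary. The set $\Gamma$ may depend on $\varepsilon$.*

*1. There is $C=C(K,R_0,R_1,\alpha)$ such that, whenever $U_\varepsilon\ge2$,*
$$\big|\beta(\alpha,V_\varepsilon(\Gamma))-(1-\alpha)\Phi(H_\varepsilon)\big|\le C\,\frac{\log U_\varepsilon}{U_\varepsilon}.\tag{2.2}$$

*2. As $\varepsilon\to0$, we have $\beta(\alpha,V_\varepsilon(\Gamma))\to0$ for every $\alpha\in(0,1)$ if and only if $H_\varepsilon\to-\infty$.*

Let $-\sigma^*$ be the right derivative of $g$ at $b^*$, and put $\phi(\kappa)=1/\sigma^*$. For the main types this is the function $\phi$ of [6]. Call a compact subset of $\Xi_G$ *regular* if $r>r_p$ on it, and either $I\neq0$ throughout or $p\in\{2,q\}$ throughout.

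**Corollary 2.1.** *For every compact $K\subset\Xi_G$, the relation (1.4) holds with "$\le$". Equality holds under the following condition. For each $\delta>0$ there is a regular $K_\delta\subset K$, with $\phi(K_\delta)$ of positive Lebesgue measure, such that for small $\varepsilon$ each $\kappa\in K_\delta$ has some $\tau=(\kappa,R)\in\Gamma$ with $u_\varepsilon(\tau)\le u_\varepsilon(\Gamma)+\delta$.*

Every nonempty open set of parameters contains a regular set with $\phi$-image of positive measure: take a point with $r>r_p$, $I\ne0$ and vary $s$. So the corollary contains Theorem 1 of [6], with no excluded hypersurfaces.

The next two corollaries describe cases in which (1.4) can fail. Put
$$\Xi_B=\Xi_G\cap\big(\{r=r_p\}\cup\{I=0,\ q\ne2\}\big).$$

**Corollary 2.2.** *Suppose that $\Gamma$ projects onto $K$ and that $u_\varepsilon(\tau)=u_\varepsilon$ for all $\tau\in\Gamma$, where $u_\varepsilon\to\infty$. Then $\beta(\alpha,V_\varepsilon(\Gamma))=(1-\alpha)\Phi(t_\varepsilon-u_\varepsilon)+o(1)$ in the following cases.*

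*1. The set $K$ is connected, $q$ and $s$ are constant on it, and it meets both $\Xi_B$ and its complement. Here*
$$t_\varepsilon=\sqrt{2\log\log\log\varepsilon^{-1}}.$$

*2. The set $K$ is regular. Here $t_\varepsilon=\sqrt{2\log\mathcal N_\varepsilon}$, where $\mathcal N_\varepsilon$ is the least number of intervals of length $1/L$ covering $\phi(K)$.*

For an example of the first case, take the known ellipsoid $\sum i|v_i|<1/\varepsilon$ and remove an $l_p$-ball with unknown $p\in[1,2]$. Then $q=s=1$, $r=0$, and $I=3p-5$ vanishes at $p=5/3$.

**Corollary 2.3.** *Suppose that $K\subset\{r=r_p\}$ or $K\subset\{I=0,\ q\neq2\}$. Then $\beta(\alpha,V_\varepsilon(\Gamma))\to0$ for every $\alpha$ if and only if $u_\varepsilon(\Gamma)\to\infty$.*

This is also the condition for known $\tau$. On these surfaces there is therefore no loss in the rate, even when the smoothness ranges over an interval.

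**Remark 2.1.** Some condition like $U_\varepsilon\to\infty$ is necessary for the formula $(1-\alpha)\Phi(H_\varepsilon)$. For a single $\tau$ and bounded $u_\varepsilon$, the error has the different form recalled in sec. 1.2. When $U_\varepsilon$ stays bounded we obtain only part 2 of the theorem. Besov bodies, for which [6] gives rates, are not treated here.

**Remark 2.2.** The Hilbert norm on priors, the three-point extremal measures and the associated statistics come from [6, 7]. Mixing nearly orthogonal alternatives and truncating the likelihood ratios follows Burnashev [1] and Ingster [6]. We replace the explicit solution of (1.2) by localization estimates that are uniform on $K$. We then count test statistics by o-minimality, which needs no smooth dependence on $\kappa$. For an earlier use of o-minimality in statistical entropy bounds, see [12].

Section 3 studies the extreme problem. Lower bounds are proved in sec. 4, upper bounds in sec. 5, and the corollaries in sec. 6. Positive constants $c,C,C_1,\dots$ depend only on $K,R_0,R_1$, and in the last step of sec. 5.4 on $\alpha$. Throughout, $L$ is large.

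## 3 The extreme problem

### 3.1 The critical interval

Write $J=[j_-,j_+]$ and $j^*=L/\sigma^*$. Let $\bar b$ be the smallest minimizer of $g$. The *tiles* are the intervals $D_d=D+d|D|$, $d\in\mathbb Z$, that lie in $[0,\infty)$. Put
$$E_d=\{i:\log i\in D_d\},\qquad \ell(E)=\sum_{i\in E}1/i .$$

**Lemma 3.1.**

*(i) On $[0,\bar b]$ we have $c|b-b^*|\le|g(b)|\le C|b-b^*|$. There is $c_0>0$ such that $b^*+c_0\le\bar b$ and $a(b)\ge c$ on $[0,b^*+c_0]$.*

*(ii) We have $j^*\asymp L$, $f_{j^*}\ge0$, $J\subset[0,CL]$ and $W\ge c$. In particular, $\ell(E_d)\le CW$, and $D_\varepsilon(\kappa)$ takes at most $CL$ values on $K$.*

*(iii) For each tile there is $b\ge0$ with $|b-b^*|\le\min(c_0,1/W)$ such that $f_j(b)\le C-c|d|$ for all $j\in D_d$.*

**Proof.** The functions $a,\nu,g$ are uniformly bounded and Lipschitz. The function $g$ is convex, and $g(\bar b)\le-c$ by compactness. Hence $\bar b-b^*\ge c$. Comparison with the chord from $b^*$ to $\bar b$ gives the bounds on $|g|$ and $\sigma^*\asymp1$. By concavity, $a(b)\ge a(0)(1-b/(p\wedge q))$. This proves (i).

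The inequality $g(b)\ge-\sigma^*(b-b^*)$ gives $f_{j^*}\ge0$. As $|g|\le C$, it follows that $[j^*,j^*+c]\subset J$. The condition $f_j(\bar b)\ge-1$ forces $j\le CL$. This proves (ii).

For (iii), note that $J\subset D_{-1}\cup D_0\cup D_1$. For $|d|\le1$ take $b=b^*$. Let $d\ge2$. Since $f_j$ increases on $[\bar b,p\wedge q]$, there is $b_+\le\bar b$ with $f_{j_+}(b_+)=-1$. From $f_{j^*}(b_+)\ge0$ we get $g(b_+)\le-1/W$. Put
$$b=b^*+\theta(b_+-b^*),\qquad \theta=\frac{c'}{W|g(b_+)|},$$
with a small constant $c'\le1$. By (i), $|b-b^*|\le Cc'/W\le\min(c_0,1/W)$. Since $f_j$ is convex and $f_j(b^*)=0$, for $j\in D_d$ we have
$$f_j(b)\le\theta f_j(b_+)\le-c'(j-j_+)/W\le-c'(d-2)/2 .$$
If a tile with $d\le-2$ exists, then $j_->0$, and the same argument applies at $j_-$. ∎

### 3.2 Bounds for the separation

Fix an even integer $P$ with $(p-b)/a(b)\le P$ for all $\kappa\in K$ and $b\le b^*+c_0$. Put
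$$A_0=\varepsilon^{-b^*}W^{\nu(b^*)},\qquad F(\mu)=\int i^{-1/2}(t^2+t^P)\,d\mu,\qquad F^+(\mu)=\int i^{-1/2}(t^2+t^{P+2})\,d\mu .$$
Let $\mu|_E$ be the restriction of $\mu$ to $i\in E$. By (1.1) and the Cauchy–Schwarz inequality,
$$F(\mu|_E)\le2F^+(\mu|_E)\le C\|\mu\|\,\ell(E)^{1/2}.\tag{3.1}$$

**Lemma 3.2.** *If $\mu$ is admissible and $y=F(\mu|_{E_d})/\sqrt W$, then*
$$\mathcal A(\mu|_{E_d})\le CA_0e^{-c|d|}(y^c+y).$$

**Proof.** Take $b$ from Lemma 3.1(iii). Put $a=a(b)\in[c,1]$, $\lambda=1-a-b/q\ge0$ and $\bar p=(p-b)/a\in[2,P]$. Then
$$i^{rp}t^p=i^{g(b)}\,(i^{-1})^{\lambda}\,(i^{-1/2}t^{\bar p})^a\,(i^st)^b .$$
Hölder's inequality gives
$$\mathcal A(\mu|_{E_d})\le\max_{i\in E_d}i^{g(b)}\ \ell(E_d)^\lambda(y\sqrt W)^aQ^b\le Ce^{-c|d|}\varepsilon^{-b^*}W^{\nu(b)}y^a .$$
Finally, $W^{\nu(b)-\nu(b^*)}\le\exp(C|\log W|/W)\le C$. ∎

**Lemma 3.3.** *For $1\le k\le L$ there is an admissible $\mu$ with $\|\mu\|\le Ck$ and $\mathcal A(\mu)\ge cA_0k^c$.*

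**Proof.** By Lemma 3.1(i), there is a small $c_1>0$ such that $a(b)-c_1g(b)\ge c$ on $[0,\bar b]$. Shift the middle half of $J$ to the left by $c_1\log k$, and let $E$ consist of those $i$ with $\log i$ in the shifted interval. On $E$ we have $\log i\ge j_+/4-c_1\log L\ge cL$. Hence $\ell(E)\asymp W$.

For $i\in E$, let $(h_i,z_i)$ maximize $hz^p$ over $(0,1]^2$ subject to
$$hz^2\le X_i:=k(iW)^{-1/2},\qquad h^{1/q}z\le Y_i:=Qi^{-s}(i\,\ell(E))^{-1/q}.$$
Let $\mu$ have masses $h_i$ at the points $(i,z_i)$. It is admissible, and $\|\mu\|^2\le\sum h_i^2z_i^4\le Ck^2$.

The maximization is a linear program in $(\log h,\log z)$. By duality,
$$h_iz_i^p=\min\{X_i^aY_i^b:\ a,b\ge0,\ a+b/q\le1,\ 2a+b\le p\}.$$
Since $X_i\le1$, we may take $a=a(b)$. With $j=\log i$ this yields
$$i^{rp}h_iz_i^p\ge\frac{cA_0}{iW}\exp\min_b\Psi(b),\qquad \Psi(b)=f_j(b)+(\nu(b)-\nu(b^*))\log W+a(b)\log k .$$

For $b>\bar b$ the slope of $\Psi$ is at least $L-C\log L>0$, so it suffices to consider $b\le\bar b$. Put $j'=j+c_1\log k$. Both points $j'\pm W/4$ lie in $J$, whence $f_{j'}(b)\ge|g(b)|W/4-1$. By Lemma 3.1(i),
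$$\Psi(b)\ge|g(b)|\big(W/4-C|\log W|\big)-1+\big(a(b)-c_1g(b)\big)\log k\ge c\log k-C .$$
Summation over $E$ finishes the proof. ∎

### 3.3 Stability and negligible parts

From now on, $u$ is a number with
$$u_0\le u\le3\sqrt{\log L},\tag{3.2}$$
where the constant $u_0$ is chosen last and is sufficiently large. Then $L\ge e^{u^2/9}$. Thus any fixed positive power of $L$ exceeds any fixed power of $u$. We use this without comment.

**Lemma 3.4.** *There is a unique $A=A(\tau,u)$ with $\Upsilon(A)=u$, and $\Upsilon(A')-u$ has the sign of $A'-A$. Moreover $A\ge cA_0$, and for some $C_1\ge1$,*
$$\Upsilon(2A)\le u^{C_1},\qquad |\Upsilon((1\pm\theta)A)-u|\le\theta u^{C_1}\quad(0\le\theta\le1).$$

**Proof.** The function $\Upsilon$ is convex and nondecreasing, and $\Upsilon(0)=0$. Lemma 3.2 and (3.1) give $A'\le CA_0(1+\Upsilon(A'))$. Lemma 3.3 gives $\Upsilon(cA_0k^c)\le Ck$ for $1\le k\le L$.

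Hence $\Upsilon$ is finite and continuous on an interval on which it passes through the range (3.2). By convexity it is strictly increasing where it is positive and finite. The two bounds give $cA_0\le A\le CA_0u$. Taking for $k$ a suitable power of $u$ gives $\Upsilon(2A)\le u^{C_1}$.

For the last assertion, apply convexity to
$$(1+\theta)A=(1-\theta)A+\theta\cdot2A,\qquad A=\frac{(1-\theta)A+\theta\cdot2A}{1+\theta}.\qquad∎$$

Put
$$\delta=u^{-C_1-3},\qquad C_2=\max(C_1,P+2),\qquad Z=u^{C_3},$$
where $C_3\ge3C_2+2$ is fixed in the next lemma. Split $\bigcup_{|d|\le u}E_d$ into the *window* $\mathcal W$, on which $\log i\ge\sqrt L$, and the remainder $E^0$. The midpoint of $J$ is at least $cL$, so $E_1\subset\mathcal W$. Hence
$$|D|/2\le\ell(\mathcal W)\le Cu|D|.\tag{3.3}$$

Let $\eta$ be the power of two in $(Z^{-12}/2,Z^{-12}]$. Divide the tiles with $|d|\le u$ into dyadic *blocks* of length $\eta|D|$. A *run* is the set of $i\in\mathcal W$ with $\log i$ in a given union of consecutive blocks. There are at most $u^C$ runs.

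Let $\mathcal E$ be the family consisting of all $E_d$, with weights $n_E=u^3+|d|$, and of $E^0$ and all runs, with weights $n_E=u^3$. Empty sets are omitted. This family depends on $\tau$ only through $D$. Call $\mu$ *tame* if
$$F^+(\mu|_E)\le n_E^{C_2}\,\ell(E)^{1/2}\qquad\text{for all }E\in\mathcal E .$$
By (3.1), every $\mu$ with $\|\mu\|\le2u^{C_1}$ is tame.

**Lemma 3.5.** *For a suitable $C_3$ and every admissible $\mu$, the following hold.*

*(i) If $F(\mu)\le\sqrt W/Z$, then $\mathcal A(\mu)\le\delta A/10$.*

*(ii) If $\mu$ is tame, its part outside $\mathcal W\times(0,Z]$ contributes at most $3\delta A/10$ to $\mathcal A(\mu)$.*

**Proof.** In (i), summing Lemma 3.2 over $d$ gives $\mathcal A(\mu)\le CA_0Z^{-c}$. Since $A\ge cA_0$, a large $C_3$ suffices.

In (ii) there are three parts to bound. The tiles with $|d|>u$ contribute at most
$$CA_0\sum_{|d|>u}e^{-c|d|}(u^3+|d|)^{C_2}\le\delta A/10 .$$

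On $t>Z$ we have $F\le2Z^{-2}F^+$. So the part with $|d|\le u$ and $t>Z$ has $F\le Cu^{3C_2+1}Z^{-2}\sqrt W\le\sqrt W/Z$, and (i) applies.

If $E^0$ is nonempty, then $(u+1)|D|\ge cL$. Hence $\ell(E^0)\le\sqrt L+1\le CuW/\sqrt L$. Tameness gives $F(\mu|_{E^0})\le\sqrt W/Z$, and (i) applies again. ∎

## 4 Lower bounds

### 4.1 A prior for one ellipsoid

Put $\chi(x,t)=e^{-t^2/2}\cosh tx-1$. For a standard Gaussian $x$ we have $E\chi(x,t)=0$ and $E\chi(x,t)\chi(x,t')=\cosh tt'-1$. Also
$$|\chi(x,t)|\le t^2(1+x^2)e^{t|x|}.\tag{4.1}$$
The mixture $P_\mu$ generated by the prior $\mu$ has likelihood ratio
$$\mathcal L=\prod_i(1+G_i),\qquad G_i=\int\chi(x_i,t)\,\mu_i(dt).$$
It is nondecreasing in each $|x_i|$.

**Lemma 4.1.** *Assume (3.2) and $u_\varepsilon(\tau,\rho)\le u$. There is a measure $\mu$ on $\mathcal W\times(0,Z]$ such that:*

*(i) $u\le\|\mu\|\le u+1/u$ and $\|\mu_i\|^2\le Z^4/(i|D|)$;*

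*(ii) the prior probability of $V_\varepsilon(\tau,\rho)$ is at least $1-1/u$;*

*(iii) $P_\mu(\log\mathcal L\le u^2/2+uy)\ge\Phi(y)-C/u$ for all real $y$.*

**Proof.** By Lemma 3.4, $(\rho/\varepsilon)^p\le A$. Take a nearly optimal admissible measure with $\mathcal A=(1+C\delta)A$, and replace $t$ by $(1-\delta)t$. For a suitable $C$ the result $\mu^0$ satisfies
$$(1+2\delta)A\le\mathcal A(\mu^0)\le2A,\qquad\|i^st\|_{L_q(\mu^0)}\le(1-\delta)Q,\qquad\|\mu^0\|\le u+1/u .$$
It is tame. Restrict it to $\mathcal W\times(0,Z]$, and then remove two more parts.

First remove the indices with $\|\mu^0_i\|^2>Z^4/(i|D|)$. They form a set with $\ell\le4u^2|D|/Z^4$. By (3.1), this part has $F\le\sqrt W/Z$.

Next put $\omega=e^{-\sqrt L/4}$. Remove the points with $i^{rp}t^p>\omega A$ and, if $q<\infty$, those with $(i^st/Q)^q>\omega$. Their total mass is at most $3/\omega$. So this part has $F\le6Z^Pe^{-\sqrt L/2}/\omega\le\sqrt W/Z$.

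By Lemma 3.5, the remaining measure $\mu$ has $\mathcal A(\mu)\ge(1+\delta)A$. In particular $\|\mu\|\ge u$, which proves (i).

Under the prior, $\sum i^{rp}|v_i|^p$ has mean at least $(1+\delta)A$ and variance at most $2\omega A^2$. For $q<\infty$, the sum $\sum(i^s|v_i|/Q)^q$ has mean at most $1-c\delta$ and variance at most $\omega$. For $q=\infty$ the outer constraint holds surely. Chebyshev's inequality bounds the probability of leaving the alternative by $C\omega/\delta^2\le1/u$. This proves (ii).

By (4.1) and (1.1), $E_0|G_i|^n\le e^{CZ^2}\|\mu_i\|^n$ for $n\le5$. Since $\|\mu_i\|\le CZ^2e^{-\sqrt L/2}$, we obtain $\sum_iE_0|G_i|^n\le\omega$ for $n=3,4,5$. Under $P_\mu$ the $x_i$ are independent, with densities $1+G_i$ relative to the null. Therefore, under $P_\mu$:

- $\sum G_i$ has mean $\|\mu\|^2$ and variance $\|\mu\|^2+O(\omega)$;
- $\sum G_i^2$ has mean $\|\mu\|^2+O(\omega)$ and variance $O(\omega)$;
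- $\sum|G_i|^3$ has mean $O(\omega)$.

The inequality $\log(1+w)\le w-w^2/2+w^3/3$, valid for $w>-1$, shows that
$$\log\mathcal L\le\sum G_i-\|\mu\|^2/2+1$$
with probability $1-O(\omega)$. The Berry–Esseen inequality for $\sum G_i$, together with (i), gives (iii). ∎

### 4.2 Asymptotically orthogonal priors

**Lemma 4.2.** *If (3.2) holds and $N_\varepsilon(u)\ge1$, then*
$$\beta(\alpha,V_\varepsilon(\Gamma))\ge(1-\alpha)\Phi\big(\sqrt{2\log N_\varepsilon(u)}-u\big)-C\frac{\log u}{u} .$$

**Proof.** For each interval $D$ counted by $N_\varepsilon(u)$, choose a corresponding $\tau$ and a measure $\mu^D$ from Lemma 4.1. Measures with disjoint windows are orthogonal. In general, for $|D'|\le|D|$, Lemma 4.1(i) and (3.3) give
$$(\mu^D,\mu^{D'})\le CuZ^4(|D'|/|D|)^{1/2}.$$
So the scalar product exceeds $u^{-2}$ only if the windows meet and the lengths differ by a factor of at most $u^C$. For a given $D$, at most $u^{C'}$ dyadic intervals $D'$ have these two properties. A greedy selection leaves $M\ge N_\varepsilon(u)u^{-C}$ measures with pairwise scalar products at most $u^{-2}$. Their likelihood ratios satisfy
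$$\operatorname{Cov}_0(\mathcal L_l,\mathcal L_m)\le e^{u^{-2}}-1\le2u^{-2},\qquad l\ne m .$$

Put $\hat{\mathcal L}_l=\min(\mathcal L_l,M/u^2)$. Both $\hat{\mathcal L}_l$ and $\mathcal L_l-\hat{\mathcal L}_l$ are nondecreasing functions of the independent variables $|x_i|$. Any two square-integrable functions of this kind have nonnegative covariance [4, 5]. Expanding the covariance into four terms gives
$$\operatorname{Cov}_0(\hat{\mathcal L}_l,\hat{\mathcal L}_m)\le\operatorname{Cov}_0(\mathcal L_l,\mathcal L_m).$$
Also $E_0\hat{\mathcal L}_l^2\le M/u^2$. Hence $\hat{\mathcal L}=M^{-1}\sum_l\hat{\mathcal L}_l$ has variance at most $3u^{-2}$.

Let $P_l$ be the $l$-th mixture. By Lemma 4.1(iii),
$$E_0\hat{\mathcal L}_l\ge P_l(\mathcal L_l\le M/u^2)\ge\Phi\Big(\frac{\log N_\varepsilon(u)}u-\frac u2\Big)-C\frac{\log u}u .$$
Moreover, $u^{-1}\log N-u/2\ge\sqrt{2\log N}-u$ for all $N\ge1$. By Lemma 4.1(ii), the maximal second kind error of any test $\psi$ of level $\alpha$ is at least
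$$E_0(1-\psi)\hat{\mathcal L}-1/u\ge(1-\alpha)E_0\hat{\mathcal L}-3/u .\qquad∎$$

### 4.3 Lower bounds of Theorem 1

Write $H=H_\varepsilon$ and $U=U_\varepsilon$. The bound (2.2) is trivial for bounded $U\ge2$, so let $U\ge2u_0$. Choose $u$ with $\sqrt{2\log N_\varepsilon(u)}-u\ge H-1/U$. There are three cases.

- If $U/2\le u\le3\sqrt{\log L}$, apply Lemma 4.2.
- If $u>3\sqrt{\log L}$, then $N_\varepsilon(u)\le CL$ gives $H\le-\sqrt{\log L}$. Thus $\Phi(H)\le C/U$, and there is nothing to prove.
- If $u<U/2$, then $u_\varepsilon(\Gamma)<U$, so $H\ge U$. Lemma 4.2 at the point $U/2$ gives $\beta\ge(1-\alpha)\Phi(U/2-1)-C\log U/U$, which suffices.

This proves the lower bound in (2.2).

For necessity in part 2, suppose that $H_\varepsilon$ is bounded below along a sequence $\varepsilon\to0$. Passing to a subsequence, either $u_\varepsilon(\Gamma)\to\infty$ or $u_\varepsilon(\Gamma)$ is bounded. In the first case, the bound just proved keeps $\beta$ away from zero. In the second, apply Lemma 4.1 with a large fixed $u$ and $y=0$. This gives
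$$\beta\ge P_\mu(\mathcal L\le e^{u^2/2})-\alpha e^{u^2/2}-1/u\ge1/4$$
for sufficiently small fixed $\alpha$.

## 5 Upper bounds

In secs. 5.1–5.3 we fix $D$ and a number $u$ satisfying (3.2). We construct one test that serves every $\tau$ with $D_\varepsilon(\kappa)=D$.

### 5.1 Signals that are not tame

**Lemma 5.1.** *There is a test with first kind error at most $u^Ce^{-u^3}$ and second kind error at most $1/u$ at every $v$ that is not tame.*

**Proof.** Put $k=P+2$ and $\varpi(x)=x^2+x^k$. For $E\in\mathcal E$ let
$$S_E=\sum_{i\in E}c_i\big(\varpi(x_i)-E\varpi(\xi_1)\big),\qquad c_i=(i\,\ell(E))^{-1/2},$$
so that $\sum c_i^2=1$. Reject if $S_E>n_E^{C_2}/2$ for some $E$.

A polynomial $S$ of degree at most $k$ in Gaussian variables satisfies $\|S\|_n\le(n-1)^{k/2}\|S\|_2$ for $n\ge2$ [9, Theorem 5.10]. Markov's inequality with $n=n_E$ bounds the null probability of rejection at $E$ by $e^{-n_E}$. These bounds sum to at most $u^Ce^{-u^3}$.

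Put $\Delta_i=E_v\varpi(x_i)-E\varpi(\xi_1)$. Then $\Delta_i\ge\varpi(v_i)$, and
$$\operatorname{Var}_v\varpi(x_i)\le C(1+|v_i|^{2k-2})\le C(1+\Delta_i^{2-2/k}).$$
With $m=E_vS_E=\sum c_i\Delta_i$, Jensen's inequality gives
$$\operatorname{Var}_vS_E\le C+C\Big(\sum c_i^2\Delta_i^2\Big)^{1-1/k}\le C(1+m^{2-2/k}).$$
If $v$ is not tame, then $m>n_E^{C_2}\ge u^{3k}$ for some $E$. By Chebyshev's inequality, the second kind error is at most $Cm^{-2/k}\le1/u$. ∎

### 5.2 The construction of a collection of statistics

A set or function is *definable* if it can be described by a first-order formula over the reals using $+,\cdot,<,\exp$ and real constants. A family is definable if it is jointly definable in its variables and its finitely many parameters. Wilkie [15] proved that this structure is o-minimal. We use two standard consequences; see [2, Chs. 3 and 5] and [11].

**O1.** For a definable family of functions $\mathbb R\to\mathbb R$ there is $n$ with the following property. For each member, $\mathbb R$ can be partitioned into at most $n$ intervals, possibly points, on which that member is monotone.

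**O2.** For a definable family of sets $S_\theta\subset\mathbb R^3$ there is $n$ such that every finite set $X$ has at most $(\#X+1)^n$ distinct intersections $X\cap S_\theta$.

Put $\bar\chi_z(x)=\chi(x,z)/\sqrt{\cosh z^2-1}$ for $z>0$, and $\bar\chi_0(x)=(x^2-1)/\sqrt2$. For $x\sim N(t,1)$, direct calculation gives
$$m(z,t):=E\bar\chi_z(x)=\frac{\sqrt2\sinh^2(zt/2)}{\sinh(z^2/2)},\qquad\operatorname{Var}\bar\chi_z(x)=1+\sqrt2\,e^{z^2/2}(1+\cosh zt)\,m(z,t),\tag{5.1}$$
with limiting values at $z=0$. Since $1\le w\coth w\le1+w$ for $w>0$,
$$|\partial_z\log m(z,t)|=|t\coth(zt/2)-z\coth(z^2/2)|\le Z,\qquad0<z,t\le Z.\tag{5.2}$$

**Lemma 5.2.** *There is a collection of at most $u^C$ statistics*
$$\Lambda=\sum_{i\in\mathcal W}w_i\bar\chi_{z_i}(x_i),\qquad\sum w_i^2=1,\quad0\le w_i\le e^{-\sqrt L/3},\quad0\le z_i\le Z,$$
*with the following property. Let $D_\varepsilon(\kappa)=D$ and $u_\varepsilon(\tau,\rho)\ge u$, and let $v\in V_\varepsilon(\tau,\rho)$ be tame. Then $E_{v'}\Lambda\ge u-1/u$ for some $\Lambda$ in the collection and some $v'$ with $|v_i'|\le\min(|v_i|,Z)$.*

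**Proof.** *Step 1: a restricted extreme problem.* Let $\mathcal C$ be the set of admissible measures on $\mathcal W\times(0,Z]$ with $\mathcal A\ge(1-\delta)A$.

By Lemma 3.4 there is a tame admissible measure with $\mathcal A\ge2A$. Restrict it to $\mathcal W\times(0,Z]$ and multiply it by $0.9$. By Lemma 3.5, the result lies in $\mathcal C$ and satisfies its integral constraints strictly.

Complete each section to a probability measure on $[0,Z]$. Since $\mathcal W$ is finite, weak compactness gives a minimizer $\mu^*$ of the norm on $\mathcal C$. Convexity and Lemma 3.4 yield
$$(\mu^*,\mu)/\|\mu^*\|\ge\|\mu^*\|\ge u-u^{-3},\qquad\mu\in\mathcal C.\tag{5.3}$$

By Slater's condition there are Lagrange multipliers $\lambda_1,\lambda_2\ge0$. Thus, for $j=\log i$, the completed section $\mu_i^*$ minimizes
$$\tfrac12\|\pi\|^2-\lambda_1e^{rpj}\int t^p\,d\pi+\lambda_2e^{sqj}\int t^q\,d\pi\tag{5.4}$$
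over probability measures $\pi$ on $[0,Z]$. For $q=\infty$, the last term is omitted and the interval is $[0,\min(Z,Qe^{-sj})]$.

For every real $j$, the functional (5.4) has a unique minimizer $\pi$. Indeed, it is weakly continuous, and it is strictly convex because the even moments determine $\pi$. The first-order condition says that
$$\varphi(t)=\int(\cosh tt'-1)\,\pi(dt')-\lambda_1e^{rpj}t^p+\lambda_2e^{sqj}t^q$$
equals its minimum $\varphi_*\le\varphi(0)=0$ on the support of $\pi$. Suppose that $\pi$ is not concentrated at zero. Expanding $\cosh$ shows that $t^{-p}(\varphi(t)-\varphi_*)$ is a strictly convex function of $\log t$. Being nonnegative, it has at most one zero.

So $\pi$ has mass $h(j)$ at a single point $z(j)>0$ and the rest at zero. If all its mass is at zero, set $h(j)=z(j)=0$. Put
$$\gamma(j)=h(j)\sqrt{e^j|D|\,(\cosh z(j)^2-1)}\,\big/\,\|\mu^*\| .$$
Then
$$\sum_{i\in\mathcal W}\frac{\gamma(\log i)^2}{i|D|}=1,\qquad\frac{(\mu^*,v)}{\|\mu^*\|}=\sum_{i\in\mathcal W}\frac{\gamma(\log i)}{\sqrt{i|D|}}\,m(z(\log i),v_i).\tag{5.5}$$
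On measures of this form, (5.4) is an explicit definable function of $(h,z)$. Hence $\gamma$ and $z$ belong to fixed definable families, one for $q<\infty$ and one for $q=\infty$. Their parameters are $\kappa,Q,Z,|D|,\lambda_1,\lambda_2,\|\mu^*\|$, all treated as free real numbers.

*Step 2: rounding and counting.* Call a block $B$ *good* if $\gamma\le Z^2$ on $B$ and both $\gamma$ and $z$ oscillate by at most $Z^{-2}$ on $B$. Otherwise call it *bad*. On a good block with left end $j_B$ put
$$\hat\gamma=Z^{-2}\big(\lceil Z^2\gamma(j_B)\rceil+1\big),\qquad\hat z=Z^{-2}\lfloor Z^2z(j_B)\rfloor .$$
On a bad block put $\hat\gamma=Z^{-2}$ and $\hat z=0$. On all blocks $Z^{-2}\le\hat\gamma\le\gamma+3Z^{-2}$. On good blocks, in addition, $\hat\gamma\ge\gamma$ and $|\hat z-z|\le2Z^{-2}$.

For $i\in\mathcal W$ let $\hat w_i=\hat\gamma(\log i)/\sqrt{i|D|}$. By (3.3) and (5.5),
$$Z^{-2}/2\le\|\hat w\|_2\le1+1/Z.$$
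Define $\Lambda$ by $w=\hat w/\|\hat w\|_2$ and $z_i=\hat z(\log i)$. Then $w_i\le CZ^4e^{-\sqrt L/2}\le e^{-\sqrt L/3}$.

The statistic is determined by the set of triples $(j_B,n,n')$ such that $B$ is good and
$$n-1<Z^2\gamma(j_B)\le n,\qquad n'\le Z^2z(j_B)<n'+1,$$
where $n,n'$ are integers in $[0,Z^4+1]$. With all three variables real, and $\eta$ as a further parameter, these conditions describe a fixed definable family of subsets of $\mathbb R^3$. The possible triples form a set of at most $u^C$ points that does not depend on $\tau$. By O2, at most $u^{C'}$ statistics arise as $\tau$ varies.

*Step 3: the bad blocks.* By O1, the line splits into at most $C$ intervals on which both $\gamma$ and $z$ are monotone. At most $C$ blocks meet more than one of these intervals. Within one interval:

- the blocks on which $\gamma>Z^2$ throughout form a run, which has $\ell\le|D|Z^{-4}$ by (5.5);
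- on at most one block, $\gamma$ takes both values above $Z^2$ and values at most $Z^2$;
- on the remaining blocks, the oscillations of $\gamma$ sum to at most $Z^2$ and those of $z$ to at most $Z$, so at most $2Z^4$ of them are bad.

A single block has $\ell\le\eta|D|+e^{-\sqrt L}\le2Z^{-12}|D|$ within $\mathcal W$. For tame $v$, its part on the bad blocks in $\mathcal W$ therefore satisfies
$$F\le Cu^{3C_2}\sqrt W\,\big(Z^{-2}+Z^4Z^{-6}\big)\le\sqrt W/Z .$$

Let $v'$ retain the coordinates $i\in\mathcal W$ that lie in good blocks and have $|v_i|\le Z$, and set the others to zero. By Lemma 3.4, $\mathcal A(v)\ge A$. Lemma 3.5 then shows that $v'\in\mathcal C$. From (5.2), (5.3) and (5.5),
$$E_{v'}\Lambda\ge\frac{e^{-2/Z}}{1+1/Z}\,(u-u^{-3})\ge u-1/u .\qquad∎$$

### 5.3 Errors of the test for one interval

**Lemma 5.3.** *For $0\le y\le3u$ there is a test $\psi_{D,u,y}$ with*
$$E_0\psi_{D,u,y}\le u^{C_4}e^{-y^2/2},\qquad E_v(1-\psi_{D,u,y})\le\Phi(y-u)+C/u .$$
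*The second bound holds for all $v\in V_\varepsilon(\tau,\rho)$ with $D_\varepsilon(\kappa)=D$ and $u_\varepsilon(\tau,\rho)\ge u$.*

**Proof.** Reject if the test of Lemma 5.1 rejects, or if $\Lambda>y$ for some statistic of Lemma 5.2.

By (4.1), $E|\bar\chi_z(t+\xi_1)|^3\le e^{CZ^2}$ for $z,|t|\le Z$. By (5.1), the variance of $\Lambda$ is always at least one. So, for any mean vector with coordinates bounded by $Z$, the Berry–Esseen error for $\Lambda$ is at most $Ce^{CZ^2}\max w_i\le\omega=e^{-\sqrt L/4}$. The first kind error is thus at most
$$u^C\big(e^{-u^3}+\Phi(-y)+\omega\big)\le u^{C_4}e^{-y^2/2}.$$

Signals that are not tame are covered by Lemma 5.1. For tame $v$, take $\Lambda$ and $v'$ from Lemma 5.2. Shrink $v'$ by a scalar factor until $E_{v'}\Lambda=u-1/u$. Then (5.1) gives
$$1\le\operatorname{Var}_{v'}\Lambda\le1+ue^{CZ^2}\max w_i\le1+\omega.$$
The statistic $\Lambda$ is nondecreasing in each $|x_i|$, and $|t+\xi_1|$ is stochastically increasing in $|t|$. Hence
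$$P_v(\Lambda\le y)\le P_{v'}(\Lambda\le y)\le\Phi(y-u)+C/u .\qquad∎$$

### 5.4 Upper bounds of Theorem 1

We combine these tests with thresholds that depend on the interval, as is usual in multiscale testing (compare [3]).

Again we may assume that $U$ is large. If $H\ge U$, the test $\psi\equiv\alpha$ suffices. Otherwise $u_\varepsilon(\Gamma)\ge U$.

List the intervals $D_\varepsilon(\kappa)$, $\tau\in\Gamma$, as $D^{(1)},D^{(2)},\dots$ in increasing order of
$$u_{(l)}=\inf\{u_\varepsilon(\tau):\ \tau\in\Gamma,\ D_\varepsilon(\kappa)=D^{(l)}\}.$$
Since $N_\varepsilon(u)\ge l$ for $u>u_{(l)}$, we have $u_{(l)}+H\ge\sqrt{2\log l}$. Put
$$u_l=\min(u_{(l)},3\sqrt{\log L})\ge U,\qquad H'=\max(H,-U/2).$$
As $l\le CL$ and $-U/2\le H'<U$,
$$\max\big(\sqrt{2\log l},\ u_l/2\big)\le u_l+H'\le2u_l .\tag{5.6}$$
Define
$$y_l=u_l+H'+2(C_4+5)\frac{\log u_l}{u_l},\qquad\psi=\max_l\psi_{D^{(l)},u_l,y_l}.$$

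By (5.6), we have $0\le y_l\le3u_l$, $\ y_l^2/2\ge\log l+(C_4+5)\log u_l$, and $u_l^2\ge\frac12\log l$. Lemma 5.3 gives
$$\alpha_0:=E_0\psi\le\sum_l\frac1{l\,u_l^5}\le\frac CU\sum_{l\ge1}\frac1{l\,(1+\log l)^2}\le\frac{C'}U .$$
Each $v\in V_\varepsilon(\Gamma)$ is covered by one of the tests, so
$$E_v(1-\psi)\le\Phi(H')+C\frac{\log U}U\le\Phi(H)+C'\frac{\log U}U .$$

For $U\ge C'/\alpha$, the randomized test $\psi+(1-\psi)(\alpha-\alpha_0)/(1-\alpha_0)$ has level exactly $\alpha$. Its second kind errors are those of $\psi$ multiplied by $(1-\alpha)/(1-\alpha_0)$. This proves the upper bound in (2.2).

Finally, $H_\varepsilon\ge-u_\varepsilon(\Gamma)$. So $H_\varepsilon\to-\infty$ implies $U_\varepsilon\to\infty$, and (2.2) gives sufficiency in part 2. Theorem 1 is proved. ∎

## 6 Proofs of the corollaries

**Lemma 6.1.**

*(i) On a regular set, $W\asymp1$ and $J\subset[\phi L-C,\phi L+C]$.*

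*(ii) On a compact subset of $\Xi_G$ contained in $\{r=r_p\}$ or in $\{I=0,\ q\neq2\}$, we have $W\asymp L$.*

*(iii) Each point of $\Xi_G\setminus\Xi_B$ forms a regular set.*

**Proof.** The zero $b^*$ is continuous in $\kappa$, because $g$ is positive before it and negative just after it. On a regular set $b^*\ge c$. If $p\in\{2,q\}$, then $g$ is linear. If $I\ne0$, the two lines $g_k-\sigma_kb$ cannot both vanish at $b^*$. In either case, compactness makes $g$ linear on $[b^*-c,b^*+c]$. The conditions
$$f_j(b^*\pm c)=\pm c(L-j\sigma^*)\ge-1$$
give (i).

If $r=r_p$, then $b^*=0$ and $0\in J$. So $W\ge j^*\ge cL$.

If $I=0$, the vectors $(g_1,\sigma_1)$ and $(g_2,\sigma_2)$ are collinear. Both lines $g_k-\sigma_kb$ are negative at $\bar b$, so they are positive multiples of each other. Hence both vanish at $b^*$, and both $\sigma_k$ are positive. It follows that $f_{L/\sigma_k}\ge0$ for $k=1,2$. Therefore
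$$W\ge L|\sigma_1^{-1}-\sigma_2^{-1}|\ge cL\,|1/q-1/2|,$$
which proves (ii).

If $I=0$ and $q=2$, then $\sigma_1=\sigma_2>0$. Hence $g_1=g_2$, that is, $p=2$. This proves (iii). ∎

**Proof of Corollary 2.1.** Since $N_\varepsilon\le CL$, we have $H_\varepsilon\le\sqrt{2\log L}-u_\varepsilon(\Gamma)+o(1)$. Along sequences with $u_\varepsilon(\Gamma)\to\infty$, Theorem 1 gives the upper bound. Along sequences with bounded $u_\varepsilon(\Gamma)$, that bound is trivial.

Under the additional condition, Lemma 6.1(i) gives $N_\varepsilon(u_\varepsilon(\Gamma)+\delta)\ge c_\delta L$ for each $\delta>0$. Thus $H_\varepsilon=\sqrt{2\log L}-u_\varepsilon(\Gamma)+o(1)$. In particular $U_\varepsilon\to\infty$, and (2.2) gives equality. ∎

**Proof of Corollary 2.2.** Here $H_\varepsilon=\sqrt{2\log N}-u_\varepsilon$, where $N$ is the number of intervals $D_\varepsilon(\kappa)$, $\kappa\in K$. As $u_\varepsilon\to\infty$, changing $N$ by a bounded factor changes $\Phi(H_\varepsilon)$ by $o(1)$. In case 2, Lemma 6.1(i) gives $N\asymp\mathcal N_\varepsilon$.

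In case 1 we show that $N\asymp\log L$. The numbers $\sigma_1,\sigma_2$ are fixed, and each $J$ contains $j^*$, which takes at most two values. So at most $C$ intervals $D$ of each length occur. There are at most $C\log L$ possible lengths, and hence $N\le C\log L$.

For the reverse bound, note that $\min_bf_j(b)$ is continuous in $(\kappa,j)$ and concave in $j$, with maximum zero. So $W$ is continuous on $K$. By Lemma 6.1, it is at most $C$ at one point of $K$ and at least $cL$ at another. Since $K$ is connected, $W$ takes all intermediate values. At least $c\log L$ dyadic lengths therefore occur. ∎

**Proof of Corollary 2.3.** By Lemmas 3.1(ii) and 6.1(ii), all the intervals $D$ lie in $[0,CL]$ and have length at least $cL$. Their number is bounded, so $H_\varepsilon=-u_\varepsilon(\Gamma)+O(1)$. Apply part 2 of Theorem 1. ∎
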